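\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\risk}{risk}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{Exact rates of convergence of fully connected sigmoid network
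regression estimates under an arbitrary design}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Langer showed that least squares over fully connected sigmoid networks of fixed
depth estimates a hierarchical composition model at the rate
$(\ln n)^3\max n^{-2p/(2p+K)}$. This article improves both the logarithmic
factor and the exponent. We prove a risk bound in which each component function
contributes a term determined by its smoothness and by the distribution of its
own, possibly hidden, input. For conditionally sub-Gaussian responses the bound
gives the rate $\max n^{-2p/(2p+K)}$ with no logarithmic factor, and it gives
faster rates if the inputs are low-dimensional or sufficiently concentrated. For
Gaussian noise the result is optimal for each individual design with bounded
support: once the architecture is chosen by sample splitting, the network
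attains every rate polynomially slower than $1/n$ that any estimator attains,
even one that knows the design. Six hidden layers per level of the model
suffice, whatever the smoothness and the dimension.

\section{Introduction}
Risk bounds for deep neural networks (DNNs) usually miss the best possible rate
in two ways. They contain a power of $\ln n$, and their exponent is that of a
least favourable distribution of the covariates. This article addresses both
losses for least squares regression with fully connected sigmoid networks.

\subsection{Nonparametric regression}
We observe independent copies $(\X_1,Y_1),\dots,(\X_n,Y_n)$ of a pair $(\X,Y)$
with values in $\R^d\times\R$. The law $P_\X$ of $\X$ is called the
\emph{design}. An estimator $m_n$ of the regression function
$m(\x)=\E\{Y|\X=\x\}$ is assessed by
\[
\risk(m_n)=\E\int|m_n-m|^2\,dP_\X .
\]

\subsection{Neural networks}
Let $\sigma(x)=1/(1+e^{-x})$, applied to vectors componentwise. The class
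$\F(L,r,\alpha)$ of fully connected networks with $L$ hidden layers of width $r$
consists of the functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,
\]
where $A_0:\R^d\to\R^r$, $A_1,\dots,A_{L-1}:\R^r\to\R^r$ and $A_L:\R^r\to\R$ are
affine maps with all coefficients in $[-\alpha,\alpha]$.

\subsection{Least squares estimator}
With $T_\beta y=\max\{-\beta,\min\{y,\beta\}\}$, the truncated least squares
estimator over a class $\F$ is
\begin{equation}\label{lse}
m_n=T_\beta\tilde m_n,\qquad
\tilde m_n\in\arg\min_{f\in\F}\frac1n\sum_{i=1}^n|Y_i-f(\X_i)|^2 .
\end{equation}
For $\F=\F(L,r,\alpha)$ the minimum exists by compactness. Our results hold for
every measurable choice of the minimizer.

\subsection{Curse of dimensionality}
\begin{definition}
Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. The class $\G(p,K,C)$ consists of
all $g:\R^K\to\R$ whose partial derivatives of orders $0,\dots,q$ are bounded in
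absolute value by $C$, and whose partial derivatives of order $q$ are H\"older
continuous with exponent $s$ and constant $C$.
\end{definition}

For the uniform design the minimax rate over $\G(p,d,C)$ is $n^{-2p/(2p+d)}$
\cite{Sto82}, which is slow for large $d$. Faster rates are possible if $m$ is
composed of functions of few variables. We use the hierarchical composition
models of \cite{KL21}, written in terms of their tree.

\begin{definition}
A \emph{scheme} $\Sc$ of level $\ell\in\N$ is a finite ordered rooted tree whose
leaves all have distance $\ell$ from the root, together with an index
$\pi(u)\in\{1,\dots,d\}$ for each leaf $u$ and a number $p_v>0$ for each inner
node $v$. Let $V$ be the set of inner nodes and $K_v$ the number of children of
$v\in V$. Given $g_v\in\G(p_v,K_v,C)$ for $v\in V$, put $h_u(\x)=x^{(\pi(u))}$
for the leaves and
\[
\z_v(\x)=(h_u(\x))_{u\text{ child of }v},\qquad h_v(\x)=g_v(\z_v(\x))
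\qquad(v\in V).
\]
The class $\Hc(\Sc,C)$ consists of all functions $h_{\mathrm{root}}$ obtained in
this way.
\end{definition}

\subsection{Related results for DNNs}
Rates for composition models that do not depend on $d$ were obtained, up to
logarithmic factors, by Bauer and Kohler \cite{BK19} and by Schmidt-Hieber
\cite{Sch20} for sparsely connected networks. A second line of work exploits the
design. For a single smooth function, $d$ can be replaced by the Minkowski
dimension of the support \cite{NI20}, by an effective Minkowski dimension
\cite{ZCW23} or by an entropic dimension \cite{CB24}. These bounds lose
logarithmic factors or an arbitrarily small power of $n$. For classical
estimators in dimension one, rates expressed through the design itself appear in
\cite{Ga06,SZ24}.

\subsection{Fully connected DNNs}
Kohler and Langer \cite{KL21} showed that ReLU networks need no sparsity
constraint. Our starting point is the counterpart for the sigmoid, due to Langer
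\cite[Theorem~1]{La21}. It assumes that $\X$ is bounded, that
$\E\exp(\gamma Y^2)<\infty$ for some $\gamma>0$ and that $m\in\Hc(\Sc,C)$ with
all $p_v\ge1$. With
$\ell(8+\lceil\log_2\max_v\max\{K_v,p_v+1\}\rceil)$ hidden layers, width of order
$\max_v n^{K_v/(4p_v+2K_v)}$, polynomially bounded weights and truncation at
height $c\ln n$, it gives
\begin{equation}\label{old}
\risk(m_n)\le c\,(\ln n)^3\max_{v\in V}n^{-2p_v/(2p_v+K_v)} .
\end{equation}

Three later results are closest to ours. Liu, Wang, Wu and Zhang \cite{LWWZ26}
obtain $n^{-2p/(2p+d)}\ln n$ for a single smooth function, with a smooth
activation and six hidden layers. Nagler and Langer \cite{NL26} use ReLU networks
for compositions in which the input of $g_v$ lies in a set of dimension $d_v$,
and obtain $\max_v(\ln n/n)^{2p_v/(2p_v+d_v)}$. Nagler \cite{Na26} removes the
logarithm for ReLU networks and a single smooth function, with the exponent
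$2p/(2p+d)$. Earlier results without a logarithm cover $p=d=1$ \cite{OB24} and,
for a specially designed activation, $p\le1$ \cite{LSYZ26}.

\subsection{Main result in this article}
Theorem~\ref{th1} bounds the risk of the sigmoid network estimator by an explicit
functional of the laws of the vectors $\z_v(\X)$. For conditionally sub-Gaussian
responses it removes the logarithm from \eqref{old}. It also gives the exponent
of \cite{NL26} without a logarithm if the covering bound holds at all scales, and
it improves on that exponent for some designs of full-dimensional support.
Theorem~\ref{th2} compares the estimator with the minimax risk for each fixed
design. We allow all $p_v>0$ and use $6\ell$ hidden layers, where \cite{La21}
uses at least $9\ell$.

The main step is an approximation result. We encode each $g_v$ on an irregular
tree of $N$ dyadic cubes, with a bounded number of bits per cube. We then show
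that six layers of width $O(\sqrt{N/\ln N})$ can store and evaluate this code,
including the shape of the tree. The entropy of such a network class is of order
$N$ when $N$ is a power of $n$.

Several known ideas enter. The adaptive partitions go back to Birman and Solomyak
\cite{BS67}; see \cite{KN21} for singular measures. Coding Taylor polynomials by
increments is due to Kolmogorov and Tikhomirov \cite{KT59}, and coding along
trees is developed in \cite{CDDD01}. Yarotsky \cite{Ya17} saved a logarithm by
sharing a small dictionary of local patterns, and \cite{SYZ22} saved one in the
width. Loading a whole table from a coarse cell is the device of \cite{KL21}, and
cutting a tree at two scales is standard for succinct data structures
\cite{GRR06}.

\subsection{Notation and Outline}
A \emph{dyadic cube} in $\R^K$ is a set $Q=2^{-j}(\mathbf k+[0,1)^K)$ with
$j\in\N_0$ and index $\mathbf k\in\Z^K$. We write $|Q|=2^{-j}$ for its side,
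$\ba_Q=2^{-j}\mathbf k$ for its corner and $3Q=\ba_Q+|Q|\,[-1,2)^K$ for its
\emph{triple}. Its \emph{children} are its $2^K$ dyadic subcubes of side $|Q|/2$.
Dyadic cubes of side one are \emph{unit cubes}. The symbol $\#$ denotes
cardinality. The letter $c$ denotes positive constants that may change from one
occurrence to the next. They depend only on the fixed parameters of the statement
at hand, such as $d,\Sc,C,a,\beta,\gamma,A,L$, and never on $n$, $N$, $t$, the
function being approximated or the design.

Section~\ref{se2} states the results. Section~\ref{se3} constructs the
approximating network, and Section~\ref{se4} proves the statistical statements.

\section{Main result}\label{se2}
For each node $u$ of $\Sc$ let $\theta_u$ be the product of $\min\{p_w,1\}$ over
the strict ancestors $w$ of $u$. As in \cite{Sch20}, the effective smoothness of
$v\in V$ is $p_v^*=\theta_vp_v$. If all $p_w\ge1$, then $p_v^*=p_v$.

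For a probability measure $\mu$ on $\R^K$, $p>0$ and $t\ge1$ put
\[
\Delta_t(p,\mu)=\sum_{Q\text{ dyadic}}\min\Big\{\frac1t,\ |Q|^{2p}\mu(Q)\Big\}.
\]
Each cube thus costs the smaller of a variance term and a squared bias term. For
$m\in\Hc(\Sc,C)$ fix any representation $(g_v)_{v\in V}$, let $\mu_v$ be the law
of $\z_v(\X)$, and put
\[
\Delta_t(m)=\sum_{v\in V}\Delta_t(p_v^*,\mu_v).
\]
We work under either of two conditions on the response, each with its own
effective sample size $t_n$:
\begin{align*}
\text{(A)}\quad&\E\exp(\gamma Y^2)\le A, & t_n&=n/\ln n;\\
\text{(B)}\quad&\E\{\exp(\gamma Y^2)\,|\,\X\}\le A\ \text{ a.s.}, & t_n&=n .
\end{align*}
Condition (A) is that of \cite{La21}. Condition (B) covers bounded responses and
the Gaussian noise of \cite{LWWZ26,Na26,NL26,Sch20}.

\begin{theorem}\label{th1}
Fix $d$, a scheme $\Sc$ of level $\ell$, numbers $C,a,\gamma,A>0$ and
$\beta\ge C$, and an integer $L\ge6\ell$. For all sufficiently large constants
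$c_1,c_2$ there is a constant $c_3$ with the following property. Let
$\X\in[-a,a]^d$ a.s., let $m\in\Hc(\Sc,C)$ and assume {\upshape(A)} or
{\upshape(B)}. Let $n\ge3$ and
\begin{itemize}
\item[\upshape(i)] $N\ge\max\{3,\ t_n\Delta_{t_n}(m)\}$,
\item[\upshape(ii)] $r_n=\lceil c_1\sqrt{N/\ln N}\,\rceil$,
\item[\upshape(iii)] $\alpha_n=n^{c_2}$.
\end{itemize}
Then the estimator \eqref{lse} over $\F(L,r_n,\alpha_n)$ satisfies
\begin{equation}\label{main}
\risk(m_n)\le c_3\,\frac{N}{t_n}\cdot\frac{\ln n}{\ln N}.
\end{equation}
\end{theorem}

The last factor in \eqref{main} is at most $1/\eta$ whenever $N\ge n^\eta$. This
is what happens in the following special case.

\begin{corollary}\label{co1}
In the setting of Theorem~\ref{th1}, suppose that for all $v\in V$ and
$j\in\N_0$ at most $A'2^{jd_v}$ dyadic cubes of side $2^{-j}$ have positive
$\mu_v$-measure, where $A'$ and $d_v>0$ are fixed. This always holds with
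$d_v=K_v$. Put $\eta=\max_vd_v/(2p_v^*+d_v)$ and $N=c_4t_n^\eta$ with $c_4$
sufficiently large, so that $r_n$ is of order $\sqrt{t_n^\eta/\ln n}$. Then
\[
\risk(m_n)\le c\,\max_{v\in V}t_n^{-2p_v^*/(2p_v^*+d_v)} .
\]
\end{corollary}

\begin{remark}
Take $d_v=K_v$ and all $p_v\ge1$. Under exactly the assumptions of \cite{La21},
the rate in \eqref{old} improves to $\max_v(\ln n/n)^{2p_v/(2p_v+K_v)}$. Under
(B) it improves to
\[
\max_{v\in V}n^{-2p_v/(2p_v+K_v)},
\]
and the width is smaller than in \cite{La21} by a factor of order
$\sqrt{\ln n}$. Apart from the size of the network, the only change to the
estimator is the constant truncation level.
\end{remark}

\begin{remark}
Proposition~3.2 of \cite{NL26} gives an entropy lower bound with an extra
logarithm for classes that approximate well on all sets of a given Minkowski
dimension. This does not conflict with Corollary~\ref{co1}. Those sets obey no
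common covering bound at coarse scales, whereas we use one constant $A'$ for all
scales.
\end{remark}

\begin{remark}
Theorem~\ref{th1} can give a better exponent than the dimension of the support.
Let $m\in\G(p,d,C)$, assume (B), and let the binary digits of the coordinates of
$\X$ be independent Bernoulli variables with parameter
$\vartheta\in(0,1)\setminus\{1/2\}$. The support is $[0,1]^d$. Nevertheless the
estimator attains the rate $n^{\eta-1}$, where $\eta\in(0,1)$ solves
\begin{equation}\label{bern}
\big(\vartheta^\eta+(1-\vartheta)^\eta\big)^d=4^{p\eta}.
\end{equation}
This is verified in Section~\ref{se43}. By strict concavity the left side is less
than $2^{d(1-\eta)}$, so $1-\eta>2p/(2p+d)$.
\end{remark}

The architecture in Theorem~\ref{th1} depends on unknown quantities, so we also
choose it from the data. Let $n\ge6$ and $n_1=\lceil n/2\rceil$. From the first
$n_1$ observations compute the estimators \eqref{lse} over $\F(i,j,n_1^k)$ for
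all $i,j,k\in\{1,\dots,n\}$. Let $\bar m_n$ be one of them with the smallest sum
of squared residuals on the remaining observations. Its only tuning parameter is
$\beta$.

As a benchmark, fix a design $P_\X$ and consider the \emph{Gaussian model}, in
which $Y-m(\X)$ is standard normal and independent of $\X$. Let
\[
\Rc_k=\inf_{\hat m_k}\ \sup_{m\in\Hc(\Sc,C)}\risk(\hat m_k),
\]
where the infimum is over all estimators based on $k$ observations. These
estimators may use $P_\X$, $\Sc$ and $C$.

\begin{theorem}\label{th2}
Let $n\ge6$ and $\beta\ge C$.
\begin{itemize}
\item[\upshape a)] Under the assumptions of Theorem~\ref{th1}, $\bar m_n$
satisfies \eqref{main}, with another constant, for every $N$ as in
{\upshape(i)}.
\item[\upshape b)] Consider the Gaussian model with an arbitrary design on
$[-a,a]^d$, and fix $\eta\in(0,1)$. Let $(\psi_k)$ be any sequence such that
$\Rc_k\le\psi_k$ for all $k$ and $k^{1-\eta}\psi_k$ is nondecreasing. Then
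\[
\sup_{m\in\Hc(\Sc,C)}\risk(\bar m_n)\le c\,\psi_n .
\]
\item[\upshape c)] In the Gaussian model with an arbitrary design on $[-a,a]^d$,
this supremum is always at most $c\,(\ln n)^2\,\Rc_n$.
\end{itemize}
The constants depend neither on the design nor on $(\psi_k)$.
\end{theorem}

\begin{remark}
By b), $\bar m_n$ is minimax up to a constant for every design whose minimax risk
is of order $n^{-\kappa}(\ln n)^{\kappa'}$ with $0<\kappa<1$ and $\kappa'\in\R$.
For nearly parametric designs we obtain only c). We do not know whether least
squares must lose the logarithm contained in $t_n$ under (A). As in \cite{La21},
the computation of the minimizer is not addressed.
\end{remark}

\section{Approximation of hierarchical composition models by DNNs}\label{se3}
The approximation result behind Theorem~\ref{th1} reads as follows.

\begin{theorem}\label{th3}
Fix $d,\Sc,C,a$ and $L\ge6\ell$, and let $c_1,c_2$ be sufficiently large. Let
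$\X\in[-a,a]^d$ a.s., $m\in\Hc(\Sc,C)$, $1\le t\le n$ and
$\max\{3,t\Delta_t(m)\}\le N\le n$. Then there are a network
$f\in\F(L,\lceil c_1\sqrt{N/\ln N}\,\rceil,n^{c_2})$ and a Borel set $G$ with
\[
\Pr\{\X\notin G\}\le n^{-2}\qquad\text{and}\qquad
\int_G|f-m|^2\,dP_\X\le c\,\frac Nt .
\]
\end{theorem}

We need three auxiliary results. The first concerns $\Delta_t$. Call a dyadic
cube \emph{heavy} for $(p,\mu,t)$ if $|Q|^{2p}\mu(Q)\ge1/t$, and let
$\nu_t(p,\mu)$ be the number of heavy cubes. The parent of a heavy cube is heavy.

\begin{lemma}\label{le1}
Fix $p>0$ and $K,b\in\N$. Let $\bZ,\hat\bZ$ be random vectors in $[-b,b)^K$ with
laws $\mu,\hat\mu$, and let $t\ge1$. Then
\begin{itemize}
\item[\upshape a)] $\nu_t(p,\mu)\le t\Delta_t(p,\mu)\le c\,(\nu_t(p,\mu)+1)$;
\item[\upshape b)] $\Delta_t(p,\hat\mu)\le3^K\Delta_t(p,\mu)
+c\,\E\min\{1,\|\hat\bZ-\bZ\|_\infty^{2p}\}$.
\end{itemize}
\end{lemma}

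\begin{proof}
a) Each heavy cube contributes exactly $1/t$ to $\Delta_t(p,\mu)$. Every other
dyadic cube in $[-b,b)^K$ lies in a maximal non-heavy cube $R$. Such an $R$ is a
unit cube or a child of a heavy cube, so there are at most
$(2b)^K+2^K\nu_t(p,\mu)$ of them. For each of them
\[
\sum_{Q\subseteq R}|Q|^{2p}\mu(Q)=\frac{|R|^{2p}\mu(R)}{1-4^{-p}}\le\frac ct .
\]

b) We have
$\hat\mu(Q)\le\mu(3Q)+\Pr\{\hat\bZ\in Q,\ \|\hat\bZ-\bZ\|_\infty>|Q|\}$. Each
triple $3Q$ consists of $3^K$ dyadic cubes of side $|Q|$, and each of these
occurs in $3^K$ such triples. As $x\mapsto\min\{1/t,x\}$ is subadditive,
\[
\Delta_t(p,\hat\mu)\le3^K\Delta_t(p,\mu)
+\E\sum_{j\ge0}4^{-jp}\,1\{2^{-j}<\|\hat\bZ-\bZ\|_\infty\}.
\]
Summing the geometric series proves b).
\end{proof}

It is convenient to construct an idealized network first. A \emph{circuit} of
depth $L$, width $r$ and degree $k$ has $L$ layers of at most $r$ gates. The
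\emph{arguments} of a gate are affine functions of the outputs of the preceding
layer, or of the input in the case of the first layer. A \emph{threshold gate}
has one argument $y$ and returns $1\{y\ge0\}$. A \emph{product gate} has between
$1$ and $k$ arguments and returns their product; with one argument it passes a
value on. The output of the circuit is an affine function of the last layer. The
\emph{coefficients} of the circuit are those of all these affine functions. Its
\emph{margin} at an input is the smallest absolute value of an argument of a
threshold gate.

\begin{lemma}\label{le2}
Fix $d,L,k$. Let $F:\R^d\to\R$ be computed by a circuit of depth $L$, width $r$
and degree $k$ with coefficients in $[-B,B]$, where $B\ge\max\{2,r\}$. Then there
is $f\in\F(L,2^kr,B^c)$ such that $|f(\x)-F(\x)|\le1/B$ at every
$\x\in[-B,B]^d$ where the margin is at least $1/B$.
\end{lemma}

\begin{proof}
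Let $\varepsilon\in(0,1)$. Replace each threshold gate by $\sigma(y/\varepsilon)$,
which differs from $1\{y\ge0\}$ by at most $\varepsilon/|y|$. For the products we
use the classical finite differences (see, e.g., \cite{Pi99}). Choose $b_j$ with
$\sigma^{(j)}(b_j)\ne0$ and replace $y_1\cdots y_j$ by
\[
\sum_{I\subseteq\{1,\dots,j\}}
\frac{(-1)^{j-\#I}\,\sigma\big(b_j+\varepsilon\sum_{i\in I}y_i\big)}
{\varepsilon^j\sigma^{(j)}(b_j)}
=y_1\cdots y_j\int_{[0,1]^j}
\frac{\sigma^{(j)}\big(b_j+\varepsilon\sum_iu_iy_i\big)}{\sigma^{(j)}(b_j)}
\,d\mathbf u .
\]
This uses $2^j$ neurons. Since $\sigma^{(j+1)}$ is bounded, the error is at most
$c\,\varepsilon\max_i|y_i|^{j+1}$.

Let $\x$ be as in the statement. By induction over the layers, all arguments in
the circuit are bounded by $B^c$. Let $e_i$ be the largest error in an argument
of layer $i$ after the replacements, and $e_{L+1}$ the error in the output. Then
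$e_1=0$. If $e_i\le1/(2B)$, the threshold gates of layer $i$ are reproduced up to
$2B\varepsilon$ and the product gates up to $B^c(\varepsilon+e_i)$. Hence
$e_{i+1}\le B^{c'}(\varepsilon+e_i)$ for a constant $c'$. With
$\varepsilon=(2B)^{-1}(2B^{c'})^{-L}$, induction gives
$e_{i+1}\le(2B^{c'})^i\varepsilon\le1/(2B)$ for all $i\le L$. Merging consecutive
affine maps and adding neurons with zero weights yields a network in
$\F(L,2^kr,B^c)$.
\end{proof}

The next lemma is the core of the construction. It makes no assumption on the
shape of the tree.

\begin{lemma}\label{le3}
Fix $p=q+s$, $K$, $C$ and $b\in\N$. Let $g\in\G(p,K,C)$, $D=[-b,b)^K$ and
$J\in\N$. Let $\T$ be a set of dyadic cubes in $D$ of side at least $2^{-J}$ that
contains all unit cubes in $D$ and is closed under taking parents. For $\z\in D$
let $Q(\z)$ be the smallest cube of $\T$ containing $\z$. Then there is a
function $\hat g:D\to\R$ with the following properties.
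\begin{itemize}
\item[\upshape a)] $|\hat g(\z)-g(\z)|\le c_0|Q(\z)|^p$ on $D$, where $c_0$
depends only on $p,K,C$.
\item[\upshape b)] For every $N\ge\max\{3,\#\T\}$, $\hat g$ is computed on $D$ by
a circuit of depth $6$, degree $K+q+1$ and width at most $c\sqrt{N/\ln N}$, with
coefficients bounded by $(2^JN)^c$. Its margin at $\z$ is at least
$\min_k\operatorname{dist}(z^{(k)},4^{-J}\Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: A finite alphabet.}
Let $P_Q$ be the Taylor polynomial of $g$ of degree $q$ at $\ba_Q$, so that
$|g-P_Q|\le c|Q|^p$ on $Q$. We define polynomials $\hat P_Q$ for $Q\in\T$ from
the top down. Write $Q'$ for the parent of $Q$, and put $\hat P_{Q'}=0$ if $Q$ is
a unit cube. Round the coefficients of
\[
\y\mapsto|Q|^{-p}(P_Q-\hat P_{Q'})(\ba_Q+|Q|\y)
\]
to nearest integers, call the result $U_Q$, and set
\[
\hat P_Q(\z)=\hat P_{Q'}(\z)+|Q|^p\,U_Q\Big(\frac{\z-\ba_Q}{|Q|}\Big).
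\]
On $Q$ we have $|\hat P_Q-P_Q|\le\binom{K+q}{q}|Q|^p$ and hence
$|\hat P_Q-g|\le c_0|Q|^p$. Thus $\hat g(\z)=\hat P_{Q(\z)}(\z)$ satisfies a).
The same bound for $Q$ and $Q'$ gives $|U_Q|\le c_0(1+2^p)+C$ on $[0,1)^K$. All
norms on the polynomials of degree at most $q$ are equivalent, so $U_Q$ belongs
to a finite set $\mathcal A$ that depends only on $p,K,C$.

\emph{Step 2: Groups and blocks.}
Let $u\in\N$. A rooted tree with $k$ nodes, each with at most $2^K$ children, can
be cut into at most $k/u+1$ connected parts of at most $2^Ku$ nodes. Indeed, as
long as at least $u$ nodes remain, take a deepest node whose remaining subtree
has at least $u$ nodes and remove this subtree. It has at most $1+2^K(u-1)$
nodes. Whatever is left at the end forms the last part. Put
\[
\Lambda=2^{2^K}\#\mathcal A+1,\qquad
\lambda=\Big\lceil\frac{\ln N}{2^{K+2}\ln\Lambda}\Big\rceil,\qquad
\rho=\big\lceil\sqrt{N/\lambda}\,\big\rceil .
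\]
The set $\T$ is a forest of $(2b)^K$ trees. Cut them with $u=\lambda\rho$ into
\emph{groups}, and cut each group with $u=\lambda$ into \emph{blocks}. There are
at most $\rho+(2b)^K$ groups. Each group has at most $S=2^K\rho+1$ blocks, and
each block has at most $2^K\lambda$ cubes. The \emph{root} of a group or block is
its largest cube.

The cubes of $\T$ that contain $\z$ form a path from a unit cube to $Q(\z)$.
Since the parts are connected, the root of the group of $Q(\z)$ is the smallest
group root containing $\z$. Likewise the root $R(\z)$ of the block of $Q(\z)$ is
the smallest block root containing $\z$.

\emph{Step 3: A dictionary of patterns.}
For a block $\mathcal B$ with root $R$ put $\tilde Q=(Q-\ba_R)/|R|$ for
$Q\in\mathcal B$, and define its \emph{pattern}
\[
\Phi(\y)=\sum_{Q\in\mathcal B}|\tilde Q|^p\,
U_Q\Big(\frac{\y-\ba_{\tilde Q}}{|\tilde Q|}\Big)1_{\tilde Q}(\y).
\]
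It vanishes outside $[0,1)^K$. Traverse $\mathcal B$ depth first, and note for
each cube the polynomial $U_Q$ and the positions of those children that lie in
$\mathcal B$. The resulting word determines $\Phi$. It has at most $2^K\lambda$
letters from an alphabet of size $\Lambda-1$. Hence the number $M$ of distinct
patterns satisfies
\[
M\le\Lambda^{2^K\lambda}\le cN^{1/4}.
\]
Number the patterns $\Phi_1,\dots,\Phi_M$, and let $i_R$ be the number of the
pattern of the block with root $R$. With the first unit vector $\mathbf e_1$,
place the patterns side by side:
\[
\Psi(\y)=\sum_{i=1}^M\Phi_i(\y-i\mathbf e_1).
\]
Then $\Psi$ is a sum of at most $2^K\lambda M$ terms, each a polynomial of degree
at most $q$ times the indicator of a dyadic cube of side at least $2^{-J}$. To
each block root $R$ attach the vector of $K+2$ polynomials
\[
\mathbf w_R(\z)=\Big(\hat P_{R'}(\z),\ |R|^p,\
i_R\mathbf e_1+\frac{\z-\ba_R}{|R|}\Big).
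\]
Summing the increments of Step 1 along the path from $R(\z)$ to $Q(\z)$ gives
\begin{equation}\label{decode}
\hat g(\z)=w_1+w_2\Psi(\y),\qquad\text{where }(w_1,w_2,\y)=\mathbf w_{R(\z)}(\z).
\end{equation}

\emph{Step 4: Two table lookups.}
For a block root $R$ let $R^+$ be the smallest block root of the same group that
strictly contains $R$. Put $\mathbf d_R=\mathbf w_R-\mathbf w_{R^+}$, and
$\mathbf d_R=\mathbf w_R$ if $R^+$ does not exist. The \emph{table} of a group
has one entry for each of its block roots $R$, consisting of $\ba_R$, $|R|$ and
the coefficients of $\mathbf d_R$. We fill it up to exactly $S$ entries, using
the cube $[0,1)^K$ and zero polynomials. By telescoping,
\begin{equation}\label{tele}
\mathbf w_{R(\z)}(\z)=\sum_R1_R(\z)\,\mathbf d_R(\z),
\end{equation}
where the sum runs over the table of the group of $Q(\z)$.

This table is itself a linear function of the indicators of the group roots at
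$\z$. To see this, multiply the indicator of each group root by its table minus
the table of the next larger group root containing it (or minus zero if there is
none), and telescope again.

\emph{Step 5: The circuit.}
The indicator of a cube $R$ takes $2K$ threshold gates and one product:
\[
1_R(\z)=\prod_{k=1}^K\Big(1\{z^{(k)}-a_R^{(k)}\ge0\}
-1\{z^{(k)}-a_R^{(k)}-|R|\ge0\}\Big).
\]
The six layers are as follows.
\begin{enumerate}
\item Evaluate the thresholds for all group roots, and pass on $\z$.
\item Form the indicators of the group roots, and pass on $\z$. The table of the
group of $Q(\z)$ is a linear function of this layer.
\item For each of the $S$ entries of that table, evaluate the thresholds for its
cube $R$, and multiply each coefficient of $\mathbf d_R$ by its monomial in $\z$.
Each $\mathbf d_R(\z)$ is a linear function of this layer.
\item For each entry form the components of $1_R(\z)\mathbf d_R(\z)$. By
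\eqref{tele}, $(w_1,w_2,\y)$ is a linear function of this layer.
\item Evaluate at $\y$ the thresholds for all cubes occurring in $\Psi$, and pass
on $(w_1,w_2,\y)$.
\item For each of these cubes and each monomial in $\y$ of degree at most $q$,
form the product of $w_2$, the monomial and the indicator. Pass on $w_1$.
\end{enumerate}
By \eqref{decode}, $\hat g(\z)$ is a linear function of layer 6. No product has
more than $K+q+1$ factors, and the width is at most
$c(\rho+\lambda M)\le c\sqrt{N/\ln N}$. Each $\hat P_Q$ is a sum of at most $J+1$
polynomials with coefficients bounded by $c$. All scale factors are at most $2^J$
and all translations at most $M+b+1$. The coefficients of the circuit are
therefore bounded by $(2^JN)^c$.

In layers 1 and 3 the threshold gates have arguments $z^{(k)}-\zeta$ with
$\zeta\in2^{-J}\Z$. In layer 5 they have arguments
$(z^{(k)}-a_R^{(k)}-|R|\zeta)/|R|$ with $R=R(\z)$ and $\zeta\in2^{-J}\Z$. Since
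$a_R^{(k)}+|R|\zeta\in4^{-J}\Z$ and $|R|\le1$, the bound on the margin follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
\emph{Step 1: Choice of the trees.}
Let $\theta$ be the minimum of $\theta_u$ over all nodes, including the leaves.
If $u$ is a child of $v$, then
\begin{equation}\label{theta}
\theta\le\theta_u=\theta_v\min\{p_v,1\}\le p_v^* .
\end{equation}
Let $c_0$ be the largest of the constants in Lemma~\ref{le3}~a) for $v\in V$.
Choose an integer $b>\max\{a,C+c_0\}+1$ and put
\[
J=\Big\lceil\frac{\log_2n}{2\theta}\Big\rceil,\qquad
\varepsilon=\Big(2\cdot4^Jn^2\sum_{v\in V}K_v\Big)^{-1}\ge n^{-c}.
\]
We define functions $\hat h_u$ on $[-a,a]^d$ with $|\hat h_u|<b-1$, from the
leaves upwards. For a leaf let $\hat h_u=h_u$. For $v\in V$ let
\[
\hat\z_v(\x)=(\hat h_u(\x)+\delta_v)_{u\text{ child of }v}\in[-b,b)^{K_v}
\]
with a shift $\delta_v\in[0,4^{-J})$. A uniformly random shift puts any given
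number within distance $\varepsilon$ of $4^{-J}\Z$ with probability at most
$2\varepsilon4^J$. By Fubini's theorem we can fix $\delta_v$ such that, with
probability at least $1-2K_v\varepsilon4^J$, all coordinates of $\hat\z_v(\X)$
have distance at least $\varepsilon$ from $4^{-J}\Z$.

Let $\hat\mu_v$ be the law of $\hat\z_v(\X)$. Let $\T_v$ consist of the unit
cubes in $[-b,b)^{K_v}$ and the cubes that are heavy for $(p_v^*,\hat\mu_v,t)$.
By \eqref{theta} a heavy cube satisfies $|Q|^{2\theta}\ge1/n$, so $|Q|\ge2^{-J}$.
Let $\hat g_v$ be the function given by Lemma~\ref{le3} for $g_v$ and $\T_v$, and
put $\hat h_v=\hat g_v\circ\hat\z_v$. Then $|\hat h_v|\le C+c_0<b-1$, as
required.

Let $G$ be the set of $\x\in[-a,a]^d$ for which all coordinates of all
$\hat\z_v(\x)$ have distance at least $\varepsilon$ from $4^{-J}\Z$. By the choice
of $\varepsilon$, $\Pr\{\X\notin G\}\le n^{-2}$.

\emph{Step 2: Approximation error.}
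We prove by induction from the leaves that for all $v\in V$
\begin{equation}\label{ind}
\#\T_v\le cN\qquad\text{and}\qquad
\E|\hat h_v(\X)-h_v(\X)|^{2\theta_v}\le cN/t .
\end{equation}
At the leaves there is no error. Fix $v\in V$, write $\bZ=\z_v(\X)$ and
$\hat\bZ=\hat\z_v(\X)$, and let $\theta'$ be the common value of $\theta_u$ at
the children of $v$. The induction hypothesis and
$\delta_v^{2\theta'}\le1/n\le N/t$ give
\begin{equation}\label{input}
\E\|\hat\bZ-\bZ\|_\infty^{2\theta'}\le cN/t .
\end{equation}
Since $\theta'\le p_v^*$, Lemma~\ref{le1}~b) yields
$\Delta_t(p_v^*,\hat\mu_v)\le cN/t$. Lemma~\ref{le1}~a) now gives
$\#\T_v\le cN$.

The child of $Q(\hat\bZ)$ that contains $\hat\bZ$ is not in $\T_v$, so it is not
heavy. By Lemma~\ref{le3}~a),
\[
\E|\hat g_v(\hat\bZ)-g_v(\hat\bZ)|^{2\theta_v}
\le c\,\E|Q(\hat\bZ)|^{2p_v^*}
\le c\sum_{Q\text{ not heavy}}|Q|^{2p_v^*}\hat\mu_v(Q)
\le c\,\Delta_t(p_v^*,\hat\mu_v)\le c\,\frac Nt .
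\]
Moreover $g_v$ is H\"older continuous with exponent $\min\{p_v,1\}$, so
$|g_v(\hat\bZ)-g_v(\bZ)|^{2\theta_v}\le c\|\hat\bZ-\bZ\|_\infty^{2\theta'}$.
Together with \eqref{input} this proves \eqref{ind}. At the root $\theta_v=1$,
and we obtain $\int|\hat h_{\mathrm{root}}-m|^2dP_\X\le cN/t$.

\emph{Step 3: Network architecture.}
Apply Lemma~\ref{le3}~b) to each $\hat g_v$, with $cN$ in place of $N$. Place the
circuits for the nodes of each level side by side. Merge their output maps and
the shifts into the arguments of the first layer of the next level, and pass the
final output through $L-6\ell$ further layers. The resulting circuit computes
$\hat h_{\mathrm{root}}$ on $[-a,a]^d$. It has depth $L$, bounded degree, width
at most $c\sqrt{N/\ln N}$ and coefficients bounded by $n^c$. On $G$ its margin is
at least $\varepsilon\ge n^{-c}$. Lemma~\ref{le2}, with $B$ a sufficiently large
power of $n$, gives a network $f$ of the required size with
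$|f-\hat h_{\mathrm{root}}|\le1/n$ on $G$.
\end{proof}

\section{Proof of the main result}\label{se4}
\subsection{An auxiliary result from empirical process theory}
The oracle inequality used in \cite{La21} contains a factor $(\ln n)^2$. The
following version avoids it and allows an exceptional set. Its proof uses
standard arguments.

\begin{lemma}\label{le4}
Let $n\ge3$, $\X\in[-a,a]^d$ a.s.\ and $|m|\le\beta$, and assume {\upshape(A)} or
{\upshape(B)}. Suppose that every member of a class $\F$ is within $1/n$ of one
of $f_1,\dots,f_M\in\F$, uniformly on $[-a,a]^d$. Then for every $f\in\F$ and
every Borel set $G$ the estimator \eqref{lse} satisfies
\[
\risk(m_n)\le c\Big(\frac{1+\ln M}{t_n}+\int_G|f-m|^2\,dP_\X
+n\Pr\{\X\notin G\}\Big).
\]
\end{lemma}

\begin{proof}
Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner
product and norm. Put $\xi_i=Y_i-m(\X_i)$ and, with $0/0=0$,
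\[
W=\max_{k\le M}\frac{|\langle\xi,f_k-f\rangle_n|}{\|f_k-f\|_n}.
\]
By the definition of $\tilde m_n$,
$\|\tilde m_n-m\|_n^2\le\|f-m\|_n^2+2\langle\xi,\tilde m_n-f\rangle_n$. Replacing
$\tilde m_n$ by a nearest $f_k$, we bound the inner product by
$\|\xi\|_n/n+W(\|\tilde m_n-m\|_n+\|f-m\|_n+1/n)$. It follows that
\begin{equation}\label{basic}
\|\tilde m_n-m\|_n^2\le4\|f-m\|_n^2+8W^2+4\|\xi\|_n/n+2/n^2 .
\end{equation}

Let $\tau=1+\max_{i\le n}\ln\E\{\exp(\gamma Y_i^2)|\X_i\}$ and condition on
$\X_1,\dots,\X_n$. By Jensen's inequality the conditional mean of
$\exp(\gamma Y_i^2/\tau)$ is at most $e$. So the $\xi_i$ are conditionally
independent, centred and sub-Gaussian with variance proxy $c\tau$
\cite[Sections 2.5 and 2.6]{Ve18}. Thus $\sqrt nW$ is the largest absolute value
of $M$ sub-Gaussian variables with variance proxy $c\tau$, and the conditional
mean of $W^2$ is at most $c\tau(1+\ln M)/n$. Under (B) we have $\tau\le1+\ln A$.
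Under (A), Jensen's inequality gives $\E\tau\le1+\ln(nA)$. In both cases
$\E W^2\le c(1+\ln M)/t_n$.

Since $|m|\le\beta$, truncation does not increase the distance to $m$. We use
\eqref{basic} if all $\X_i$ lie in $G$, and $|m_n-m|\le2\beta$ otherwise. As
$\E\|\xi\|_n\le c$, this proves the asserted bound for $\E\|m_n-m\|_n^2$.

To pass to the risk, let $\phi_k=(T_\beta f_k-m)^2/(4\beta^2)\in[0,1]$. From
$e^{-x}\le1-x/2$ on $[0,1]$ we get
\[
\E\exp\Big(\frac n2\int\phi_k\,dP_\X-\sum_{i=1}^n\phi_k(\X_i)\Big)\le1 .
\]
By Jensen's inequality the maximum of these $M$ exponents has mean at most
$\ln M$. Also, $(m_n-m)^2$ is within $4\beta/n$ of some $4\beta^2\phi_k$,
uniformly on $[-a,a]^d$. Hence
$\risk(m_n)\le2\E\|m_n-m\|_n^2+(8\beta^2\ln M+12\beta)/n$.
\end{proof}

\subsection{A bound on the covering number}
The next bound is essentially Lemma~4 of \cite{La21}.

\begin{lemma}\label{le5}
Fix $d,a,L$, and let $\alpha\ge1$ and $n\ge3$. For $\F=\F(L,r,\alpha)$, the
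covering condition of Lemma~\ref{le4} holds with $\ln M\le c\,r^2\ln(\alpha rn)$.
\end{lemma}

\begin{proof}
A network has at most $cr^2$ coefficients. The function $\sigma$ is bounded by
$1$ and $1$-Lipschitz. By induction over the layers, changing every coefficient
by at most $\delta$ within $[-\alpha,\alpha]$ changes the network on $[-a,a]^d$
by at most $c(\alpha r)^{L+1}\delta$. It therefore suffices to take the
coefficients from a grid of mesh $(cn(\alpha r)^{L+1})^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1} and its consequences}\label{se43}
\begin{proof}[Proof of Theorem~\ref{th1}]
If $N>n$, then $N/\ln N\ge n/\ln n$, and \eqref{main} follows from
$\risk(m_n)\le4\beta^2$. Let $N\le n$. Then Lemma~\ref{le5} gives
$1+\ln M\le cN\ln n/\ln N$. Take $f$ and $G$ from Theorem~\ref{th3} with $t=t_n$.
By Lemma~\ref{le4},
\[
\risk(m_n)\le c\Big(\frac{N\ln n}{t_n\ln N}+\frac N{t_n}+\frac1n\Big),
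\]
and the first term dominates the other two.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
Splitting the sum where $2^{j(2p_v^*+d_v)}$ passes $t$, we get
\[
\Delta_t(p_v^*,\mu_v)\le\sum_{j\ge0}\min\{A'2^{jd_v}/t,\ 4^{-jp_v^*}\}
\le c\,t^{-2p_v^*/(2p_v^*+d_v)}\le c\,t^{\eta-1}.
\]
So $N=c_4t_n^\eta$ satisfies (i), and $\ln N$ is of order $\ln n$. The hypothesis
holds with $d_v=K_v$ because $\|\z_v(\X)\|_\infty\le\max\{a,C\}$.
\end{proof}

For the Bernoulli design, \eqref{bern} says that $w(Q)=(|Q|^{2p}P_\X(Q))^\eta$
equals the sum of $w$ over the children of $Q$. The maximal cubes in $[0,1)^d$
that are not heavy for $(p,P_\X,n)$ form a partition into
$(2^d-1)\nu_n(p,P_\X)+1$ cubes, and their values of $w$ sum to $1$. Each has a
heavy parent and hence satisfies $w(Q)\ge n^{-\eta}/c$, where $c$ now depends on
$\vartheta$. So $\nu_n(p,P_\X)\le cn^\eta$. By Lemma~\ref{le1}~a),
Theorem~\ref{th1} applies with $N=cn^\eta$ and gives the rate $n^{\eta-1}$.

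\subsection{Proof of Theorem~\ref{th2}}
We first bound $\Rc_k$ from below by a hypercube construction. The treatment of
the outer functions follows \cite{Sch20}.

\begin{lemma}\label{le6}
Let $m\in\Hc(\Sc,C)$, $v\in V$ and $k\in\N$. Suppose that $Q_1,\dots,Q_M$ are
heavy for $(p_v^*,\mu_v,k)$ and have pairwise disjoint triples. Then
$M\le c\,k\Rc_k$.
\end{lemma}

\begin{proof}
Fix a smooth function $\varphi:\R^{K_v}\to[0,1]$ that equals $1$ on $[0,1]^{K_v}$
and vanishes outside $[-1/2,3/2]^{K_v}$. Put
\[
\varphi_i(\z)=\lambda_i|Q_i|^{p_v}\varphi\Big(\frac{\z-\ba_{Q_i}}{|Q_i|}\Big).
\]
As $Q_i$ is heavy, we can choose $\lambda_i\in(0,1]$ such that
$\int\varphi_i^{2\theta_v}d\mu_v=1/k$. The $\varphi_i$ lie in $\G(p_v,K_v,c)$ and
have disjoint supports. At most two of them enter a H\"older quotient of a sum,
so every sum of distinct $\varphi_i$ lies in $\G(p_v,K_v,2c)$.

For $\omega\in\{0,1\}^M$ we modify the representation of $m$. Replace $g_v$ by
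$\kappa\sum_i\omega_i\varphi_i$. For a strict ancestor $w$ of $v$, let $y$ be the
argument of $g_w$ that lies on the path to $v$. Replace $g_w$ by
$\kappa\chi(y)y$ if $p_w\ge1$, and by $\kappa\chi(y)|y|^{p_w}$ if $p_w<1$. Here
$\chi$ is a fixed smooth function with compact support that equals $1$ on
$[0,1]$. For a small constant $\kappa\in(0,1]$ the resulting function $m_\omega$
lies in $\Hc(\Sc,C)$. The map $\z_v$ is unchanged, so
\[
m_\omega=\kappa'\sum_{i=1}^M\omega_i\,(\varphi_i\circ\z_v)^{\theta_v}
\]
with a constant $\kappa'\in(0,1]$.

Thus $\int|m_\omega-m_{\omega'}|^2dP_\X$ is $\kappa'^2/k$ times the Hamming
distance of $\omega$ and $\omega'$. At Hamming distance one, the
Kullback--Leibler divergence between the laws of the $k$ observations is
$\kappa'^2/2\le1/2$. By Assouad's lemma \cite[Theorem~2.12]{Ts09}, every
estimator of $\omega$ then has maximal expected Hamming loss at least $M/4$.
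Projecting an estimator of $m$ onto $\{m_\omega\}$ at most doubles its $L_2$
distance to the true $m_\omega$. Hence $\Rc_k\ge\kappa'^2M/(16k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
a) Since $\risk(\bar m_n)\le4\beta^2$, we may assume that $N\le n$ and that $n$
exceeds a constant. Both halves of the sample have effective size between
$t_n/3$ and $t_n$. As $t\Delta_t(m)$ is nondecreasing in $t$, the number $N$
satisfies (i) for the sample size $n_1$ as well. Take $L=6\ell$ and an integer
$c_2$ in Theorem~\ref{th1}. For large $n$ the corresponding estimator $m_{n_1}$
is one of the $n^3$ candidates. Condition on the first half of the sample and
apply Lemma~\ref{le4} to the second half, with the candidates as $\F$,
$f=m_{n_1}$ and $G=\R^d$. This gives
\[
\risk(\bar m_n)\le c\Big(\frac{\ln n}{t_n}+\risk(m_{n_1})\Big)
\le c\,\frac N{t_n}\cdot\frac{\ln n}{\ln N}.
\]

For b) and c), note that the Gaussian model satisfies (B). The class
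$\Hc(\Sc,C)$ contains all constants in $[-C,C]$, so comparison with the problem
of estimating a bounded normal mean gives
\begin{equation}\label{param}
k\Rc_k\ge1/c\qquad(k\in\N).
\end{equation}
Fix $m$ and $v$, and write $K=K_v$ and $p^*=p_v^*$. From now on, heavy means
heavy for $(p^*,\mu_v,n)$. We colour each dyadic cube by its index modulo $3$.
There are $3^K$ colours, and distinct cubes of the same side and colour have
disjoint triples.

b) To avoid a logarithm we must apply Lemma~\ref{le6} to cubes of many sides at
once. The \emph{height} of a heavy cube $Q$ is the largest $i\ge0$ such that $Q$
contains a heavy cube of side $2^{-i}|Q|$. Two cubes of the same side are
\emph{neighbours} if their triples meet. A heavy cube is a \emph{peak} if it has
no heavy neighbour of greater height. Let $\mathcal P_i$ be the set of peaks of
height $i$.

Start at any heavy cube and move to a heavy neighbour of greater height as long
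as this is possible. The walk ends at a peak. If that peak has height $i$, there
were at most $i$ moves, and each changed every coordinate of the index by at most
$2$. Therefore
\begin{equation}\label{peaks}
\nu_n(p^*,\mu_v)\le\sum_{i\ge0}(4i+1)^K\,\#\mathcal P_i .
\end{equation}

Let $Q,R\in\mathcal P_i$ with $|R|<|Q|$. The ancestor $R^*$ of $R$ with side
$|Q|$ is heavy and has height greater than $i$. As $Q$ is a peak, $3R^*$ does not
meet $3Q$, and neither does $3R\subseteq3R^*$. So the cubes of any one colour in
$\mathcal P_i$ have pairwise disjoint triples.

Every $Q\in\mathcal P_i$ satisfies $1\ge|Q|^{2p^*}\mu_v(Q)\ge4^{ip^*}/n$. If
$\mathcal P_i$ is not empty, then $k_i=\lceil4^{-ip^*}n\rceil$ is at most
$\min\{n,2\cdot4^{-ip^*}n\}$, and Lemma~\ref{le6} applies with $k=k_i$ to each
colour. By the assumptions on $(\psi_k)$,
\[
\#\mathcal P_i\le c\,k_i\psi_{k_i}\le c\,(k_i/n)^\eta\,n\psi_n
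\le c\,4^{-ip^*\eta}\,n\psi_n .
\]
Now \eqref{peaks} gives $\nu_n(p^*,\mu_v)\le cn\psi_n$. By \eqref{param} we also
have $n\psi_n\ge n^\eta\psi_1\ge n^\eta/c$. Lemma~\ref{le1}~a), summed over $v$,
yields $n\Delta_n(m)\le cn\psi_n$ for all $m\in\Hc(\Sc,C)$. Apply a) with
$N=cn\psi_n$, where $c$ is so large that also $N\ge3n^\eta$. This proves b).

c) Heavy cubes have side at least $n^{-1/(2p^*)}$, so at most $c\ln n$ sides
occur. Lemma~\ref{le6}, applied to each side and colour, gives
$\nu_n(p^*,\mu_v)\le cn\Rc_n\ln n$. By Lemma~\ref{le1}~a) and \eqref{param} we
may apply a) with $N=cn\Rc_n\ln n\ge3$, which proves c).
\end{proof}

\end{document}
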